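# Rotting bandits between finitely and infinitely many arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rested rotting bandits with $K$ arms, horizon $T$, maximum rotting rate $\varrho$, and independent uniform initial means. For $K=\infty$ the optimal regret is known to be $\tilde\Theta(W)$, where $W=\max\{\varrho^{1/3}T,\sqrt T\}$. We determine how far this can be improved for every finite $K$. If each arm follows an arbitrary unknown decay curve that does not depend on the initial means, the optimal regret is $\tilde\Theta(W)$ for $K\ge W$, and for $K<W$ it is
$$\tilde\Theta\Big(K+\min\big\{\varrho^{2/3}KT,\ \varrho^{1/6}\sqrt{KT},\ K^{2/3}T^{1/3}\big\}\Big).$$
Thus two rotting arms can already force regret of order $T^{1/3}$, whereas two stationary arms have poly-logarithmic regret. We also find the optimal rates when the curves are known, when they depend on the initial means, and when rotting is indexed by time. The four models have the same rate for infinitely many arms and different rates for finitely many. One index policy, given only $T$, attains the rates of all three models with unknown rotting.

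## 1 Introduction

In a rested rotting bandit problem, an arm loses value each time it is played. Kim, Vojnović and Yun [1] studied this problem with infinitely many arms, uniform initial means, and a loss of at most $\varrho$ per pull. They showed that the optimal regret is $\max\{\varrho^{1/3}T,\sqrt T\}$ up to logarithmic factors. Their infinite set of arms stands for a large finite catalogue. This raises two questions. How large must the catalogue be for their rate to apply, and how much better can one do when it is smaller?

The finite-armed theory does not answer these questions. It gives regret $\tilde\Theta(\sqrt{KT})$ with or without rotting [6], and [1] contrasts this with the infinite case, where rotting is costly. However, $\sqrt{KT}$ is a worst case over the initial means, while the infinite-armed rate is an average over them. We keep the uniform initial means of [1] and let $K$ range from $2$ to $\infty$. On this common footing, rotting is costly for every number of arms, and it starts to be so at the same threshold $\varrho=T^{-3/2}$.

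### 1.1 Summary of our contributions

Define
$$W=\max\{\varrho^{1/3}T,\sqrt T\},\qquad \bar K=\min\{K,W\},$$
$$J=\max\Big\{1,\ \min\big\{\varrho^{2/3}T,\ \varrho^{1/6}(T/K)^{1/2},\ (T/K)^{1/3}\big\}\Big\}.$$
We show that the optimal regret is $\tilde\Theta(\bar KJ^p)$, where $p$ depends on how the rotting is generated:

- $p=0$ for *known* decay curves;
- $p=1$ for unknown curves that are *oblivious* to the initial means;
- $p=3/2$ for unknown curves that are *informed* by the initial means;
- $p=3$ for *timed* rotting, the formulation of [1], provided $\varrho T\le K$. For larger $\varrho$ the regret is at least linear.

If $\varrho\le T^{-3/2}$ or $K\ge\varrho^{1/3}T$, then $J=1$ and all four rates equal $\bar K$. Otherwise they are as follows.

| Rotting | $\varrho\le \frac1{KT}$ | $\frac1{KT}\le\varrho\le \frac KT$ | $\varrho\ge \frac KT$ |
|---|---|---|---|
| known | $K$ | $K$ | $K$ |
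| oblivious | $\varrho^{2/3}KT$ | $\varrho^{1/6}\sqrt{KT}$ | $K^{2/3}T^{1/3}$ |
| informed | $\varrho KT^{3/2}$ | $(\varrho K)^{1/4}T^{3/4}$ | $\sqrt{KT}$ |
| timed | $\varrho^2KT^3$ | $\sqrt{\varrho T^3/K}$ | at least $T$ |

The oblivious row is the main result. Its lower bound needs a different construction from the constant-rate instance of [1], which belongs to the first row. Its upper bound rests on an exchange argument that separates the initial mean of each arm from the competition that the arm faces. The same argument gives regret $\tilde O(K^{2/3}T^{1/3})$ for $K\le T$ and any independent initial means with bounded densities.

### 1.2 Related work

We begin with stationary rewards and random means. For fixed $K$, Lai [8] showed that the Bayes regret has order $\log^2T$. For infinitely many arms, Berry et al. [10] and Wang, Audibert and Munos [11] obtained the order $\sqrt T$, up to logarithms. Bayati et al. [9] connected these cases by proving the rate $\tilde\Theta(\min\{K,\sqrt T\})$. This is the case $\varrho=0$ of our result.

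We turn to finitely many rotting arms, studied by Heidari, Kearns and Roth [4] and by Levine, Crammer and Mannor [5]. Seznec et al. [6, 7] proved the worst-case bound $\tilde O(\sqrt{KT})$ and gap-dependent bounds. Our index modifies their RAW-UCB index [7], and Lemma A.2 adapts their bound on the cost of pulling an arm too often. They also showed that mixing decay by use with decay over time can force linear regret [7]. Our timed lower bound similarly exploits the foresight of the benchmark, although all our arms are rested.

For infinitely many rotting arms, [2] extended [1] to rotting budgets and other distributions of initial means. Suk and Kim [3] attained the optimal rates for bounded rewards without knowing the amount of non-stationarity. For $K=\infty$ we recover the known rate. To our knowledge, the optimal regret for finitely many rotting arms with random initial means had not been determined.

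We use several other earlier ideas. The proof of the basic bound $\Omega(\bar K)$ follows the dichotomy between trying few and many arms in [1, 9, 11]. Our rule for opening new arms resembles the empirical target of Chan and Hu [12]. The exponent $1/3$ is familiar from forecasting sequences of bounded variation under squared loss [13]. Theorem 4.2 is a smoothed analysis in the sense of Spielman and Teng [14].

## 2 Problem formulation

Let $K\in\{2,3,\dots\}\cup\{\infty\}$, $T\ge2$ and $\varrho\in[0,1]$. We work with *gaps*, that is, one minus the mean reward. The gap of arm $a$ at its $n$-th pull is $g_a(n)$, where
$$g_a(1)=X_a,\qquad 0\le g_a(n+1)-g_a(n)\le\varrho .$$
The initial gaps $X_a$ are independent and uniform on $[0,1]$. The $n$-th pull of $a$ gives reward $1-y_a(n)$, where $y_a(n)=g_a(n)+\eta_{a,n}$. The noise terms are centered and $1$-sub-Gaussian. They are independent of each other and of $X=(X_a)_a$.

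We distinguish four classes of rotting.

1. **Known.** We have $g_a(n)=X_a+f_a(n)$ for deterministic curves $f_a$, which are given to the policy.
2. **Oblivious.** The same, but the curves are not given to the policy.
3. **Informed.** The unknown curves may be measurable functions of $X$.
4. **Timed.** The pull at time $t$ raises the gap of the pulled arm by $\varrho_t$, for an unknown deterministic sequence $\varrho_t\in[0,\varrho]$.

The first three classes index rotting by pulls, as in [4–7]. The fourth is the model of [1]. Rotting at a constant rate belongs to all four.

Let $N_a$ be the number of pulls of arm $a$ by a policy $\pi$ in $T$ steps. Let $\mathrm{OPT}$ be the infimum of the total gap over all sequences of $T$ pulls, given $X$ and the rotting. The regret is
$$R^\pi(T)=\sum_a\sum_{n\le N_a}g_a(n)-\mathrm{OPT}\ \ge 0 .$$
For finite $K$ this is the usual regret of rotting bandits. For $K=\infty$ we have $\mathrm{OPT}=0$ almost surely, so it is the regret of [1]. Expectations include the draw of $X$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\log T$.

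## 3 Regret lower bounds

We first explain the quantity $J$. Suppose that $\varrho T\le K$ and that all arms rot at rate $\varrho$. About $Kd$ arms start within $d$ of the best, and each stays there for about $d/\varrho$ pulls. Under optimal play the best arm therefore rots by about $d=\min\{\varrho T,\sqrt{\varrho T/K}\}$. A mean that may drift at rate $\varrho$ can be tracked to precision about $\varrho^{1/3}$. When it exceeds one, $J=d/\varrho^{1/3}$ counts the distinguishable levels through which the best arm passes.

**Theorem 3.1.** *Let the noise be standard Gaussian, and let $p=0,1,3/2,3$ for the known, oblivious, informed and timed classes, respectively. For all $K,T,\varrho$, each class, and every policy $\pi$, there is a rotting in the class such that*
$$\mathbb E[R^\pi(T)]=\Omega(\bar KJ^p).$$
*The policy may know $K$, $T$, $\varrho$ and the class. If $J\ge1000$, the last three bounds hold even when the policy is also given all initial means.*

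The lower bound of [1] thus persists down to $K=W$ arms. Below this point, in the middle column of the table, the best possible improvement is a factor $(W/K)^{1/2}$ for oblivious rotting and $(W/K)^{1/4}$ for informed rotting. For timed rotting the regret in that column is instead larger than $W$ by a factor $(W/K)^{1/2}$.

*Proof sketch.* The full proof is in Appendix A.2. In the oblivious and informed classes we leave some arms stationary. The smallest gap $Z$ among them is a cutoff, and every other arm should be pulled exactly as long as its gap is below $Z$.

The curves of the other arms contain plateaus of length $h$. A hidden bit shifts each plateau by $h^{-1/2}$. If the two possible heights of a plateau lie on opposite sides of $Z$, the policy loses $\Omega(\sqrt h)$ on that arm.

An informed curve can place one long plateau at $Z$, with $h\approx d/\varrho$. An oblivious curve cannot locate $Z$. It uses a staircase with $h\approx\varrho^{-2/3}$, whose plateaus straddle a constant fraction of all levels. In both cases the expected number of affected arms is $\Omega(Kd)$, which gives $KJ^{3/2}$ and $KJ$, respectively.

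In the timed class, rotting occurs at random times. The benchmark keeps the best arm fresh by avoiding it at those times, which no policy can do. ∎

## 4 Algorithms and regret upper bounds

### 4.1 An algorithm knowing only the horizon

Let $L=10\log T$, and let $\bar y_a(i,j)$ be the average of $y_a(i),\dots,y_a(j)$. The index of the $n$-th pull of arm $a\in\{1,2,\dots\}$ is
$$I_a(n)=\max\Big\{\frac aT,\ \max_{1\le i\le j<n}\Big(\bar y_a(i,j)-\sqrt{\tfrac{L}{j-i+1}}\Big)\Big\},\qquad I_a(1)=\frac aT .$$
The second term is a lower confidence bound on the current gap. The first term keeps arm $a$ unopened until all earlier arms appear to have gaps above $a/T$.

> **Algorithm 1 (Staggered UCB).**
> Given $T$, set $n_a\leftarrow0$ for every arm.
> For $t=1,\dots,T$: pull the arm $a$ that minimizes $I_a(n_a+1)$, breaking ties toward the smallest $a$, and set $n_a\leftarrow n_a+1$.

For the known class only, we replace $I_a(n)$ by its maximum with
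$$\max_{2\le i\le n}\Big(f_a(i)+\frac1{i-1}\sum_{j<i}\big(y_a(j)-f_a(j)\big)-\sqrt{\tfrac L{i-1}}\Big).\tag{1}$$

**Theorem 4.1.** *For all $K,T,\varrho$ and every rotting in each class, with $p$ as in Theorem 3.1, Algorithm 1 satisfies*
$$\mathbb E[R^\pi(T)]=O(\bar KJ^p\log^3T).$$
*In the timed class we assume $\varrho T\le K$.*

*Proof sketch.* The full proof is in Appendix A.3. We describe the oblivious class.

Suppose an index underestimates a gap by at most $w$ and is compared with a cutoff independent of $X_a$. The comparison goes wrong with probability at most $w$, and then costs at most $w$. The regret is therefore governed by squared estimation errors.

The actual cutoff does depend on $X_a$, because the arms share the $T$ pulls. To remove this dependence, we pass from the optimal allocation to that of the algorithm by replacing gaps with indices one arm at a time. At the stage of arm $a$, its $n$-th pull competes with an order statistic of the other arms alone. Optimism ensures that the displaced pull has a gap at least this large, up to a total error of $K$. Finally, we charge the small errors to the $T$ pulls of the optimal allocation, and we bound the large errors by the speed at which they are detected. ∎

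### 4.2 General initial means

The improvement over $\sqrt{KT}$ does not require uniform or identically distributed initial means.

**Theorem 4.2.** *Let $K\le T$, and let the $X_a$ be independent with densities on $[0,1]$ bounded by $\phi$. For every oblivious rotting, Algorithm 1 satisfies*
$$\mathbb E[R^\pi(T)]=O\Big(\phi K\log^2T+(\log T)^{2/3}\min\big\{\phi\varrho^{2/3}KT,\ \phi^{1/3}K^{2/3}T^{1/3}\big\}\Big).$$

The proof is in Appendix A.4.

**Remark 4.3.** At $\phi=\sqrt{T/K}$ the bound is $\tilde O(\sqrt{KT})$. Independent uniform perturbations of the initial means on any polynomially larger scale than $\sqrt{K/T}$ therefore give a polynomial improvement over the worst case, whatever the decay curves are.

## 5 Conclusion

We determined the regret of rotting bandits with uniform initial means for every number of arms. The infinite-armed rate applies once $K\ge\max\{\varrho^{1/3}T,\sqrt T\}$. With fewer arms, the answer depends on distinctions between rotting models that do not affect the infinite-armed rate. Our bounds differ by a factor $O(\log^3T)$, except in the timed class with $\varrho T>K$, where we show only that the regret is at least linear. The exact logarithmic factors remain open, as does the rate when all arms share one unknown curve.

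## A Appendix

### A.1 Preliminaries

We use Hoeffding's inequality and the following standard facts. The third is the Bretagnolle–Huber inequality [15, Theorem 14.2].

**Lemma A.1.**

*(a) The average of $h$ independent centered $1$-sub-Gaussian variables exceeds $x$ in absolute value with probability at most $2e^{-hx^2/2}$.*

*(b) A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.*

*(c) For probability measures $\mathbb P_0,\mathbb P_1$ and any event $A$, we have $\mathbb P_0(A)+\mathbb P_1(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}$.*

We call a pair $(a,n)$ an *item*. When rotting is indexed by pulls, monotonicity of $g_a$ implies that $\mathrm{OPT}$ is the infimum of the total gap over all sets of $T$ items.

The total gap of any policy is at most $2T^2$. Events of probability $O(T^{-2})$ therefore contribute $O(1)$ to the expected regret.

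For finite $K$, let $a^*$ be the arm with the smallest initial gap, and put $\Delta_a=X_a-X_{a^*}$.

### A.2 Proof of Theorem 3.1

**The bound $\Omega(\bar K)$.** We use a constant rate $r\le\varrho$, so this bound applies to all four classes. Put $\kappa=\lfloor\bar K\rfloor\le T$.

If $\kappa<10^5$, take $r=0$. The first pull alone has expected regret at least $1/2-1/3$, which suffices.

Otherwise let $m=\lfloor\kappa/2000\rfloor\ge50$ and choose
$$(u,r)=\begin{cases}(3/\kappa,\ 0)&\text{if }\kappa\le30\sqrt T,\\[2pt] \big(\kappa/(4T),\ \kappa u^2/(8T)\big)&\text{otherwise.}\end{cases}$$
In the second case $\kappa\le\varrho^{1/3}T$, so $r=\kappa^3/(128T^3)\le\varrho$. In both cases $u\le1/4$ and $uT\ge\kappa/300$. Consider three events.

(i) *At least $T$ items have gap at most $u$.* In the first case this fails with probability at most $(1-3/\kappa)^\kappa\le e^{-3}$. In the second, $\kappa u/2\ge112$. By Lemma A.1(b), at least $\kappa u/4$ arms have $X_a\le u/2$, except with probability at most $e^{-14}$. Each of them supplies at least $u/(2r)$ such items, and $\kappa u^2/(8r)=T$.

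(ii) *The first $m$ arms have at most $T/2$ items with gap at most $4u$.* In the first case this fails with probability at most $4um<0.01$. In the second, the expected number of such items is at most $4um(1+4u/r)\le129T/2000$. By Markov's inequality the failure probability is below $0.13$.

(iii) *We have $\sum_{a\le m}(X_a-1/4)_+\ge m/8$.* Each term has mean $9/32$. By Hoeffding's inequality this fails with probability at most $e^{-2m(5/32)^2}<0.1$.

All three events hold with probability at least $1/2$. Assume that they do. By symmetry we may suppose that the policy opens arms in the order $1,2,\dots$.

If the policy uses only the first $m$ arms, its total gap is at least $2uT$, while $\mathrm{OPT}\le uT$. Otherwise it pulls each of the first $m$ arms. By (i), its items with gap above $u$ can be replaced by distinct unpulled items with gap at most $u$. Its regret is then at least $m/8$ by (iii). In both cases $R^\pi(T)=\Omega(\kappa)$.

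**Reduction for the other bounds.** The preceding bound suffices if $J<1000$. Assume $J\ge1000$, so that $\bar K=K$. Replacing $\varrho$ by $\min\{\varrho,K/T\}$ does not change $J$, so assume also that $\varrho T\le K$. Put
$$\alpha=\frac1{100},\qquad d=\min\{\varrho T,\sqrt{\varrho T/K}\}=J\varrho^{1/3}\le1 .$$
Then
$$\varrho\le\varrho^{1/3}\le\alpha d/10.\tag{2}$$
Each construction below uses random bits that are independent of $X$ and of the noise. A lower bound on average over the bits gives the same bound for some fixed choice of them. The policy may know $X$ throughout.

**Oblivious and informed rotting.** Let $\ell=\max\{d,1/K\}$ and $q=\lceil1/(2\ell)\rceil$. Then $1/2\le q\ell\le3/2$ and $K-q\ge\lfloor K/2\rfloor\ge K/3$. The first $q$ arms do not rot. Let $Z$ be their smallest gap, and let $H=\{\alpha\ell\le Z\le2\alpha\ell\}$. We have
$$\mathbb P(H)=(1-\alpha\ell)^q-(1-2\alpha\ell)^q\ge q\alpha\ell(1-2\alpha\ell)^{q-1}\ge\alpha/4 .$$

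Take $h=\lceil\varrho^{-2/3}\rceil$ in the oblivious case and $h=\lceil\alpha d/\varrho\rceil$ in the informed case. Put $\epsilon=h^{-1/2}$. By (2), $h\ge\varrho^{-2/3}$ in both cases. Hence $\epsilon/h\le\varrho$ and $\epsilon\le\alpha d/10$.

A *step* consists of $3h$ consecutive increments of a curve and has its own fair bit $s$. If $s=0$, it consists of $2h$ zero increments followed by $h$ increments of size $\epsilon/h$. If $s=1$, the order is reversed. Either way the step raises the gap by $\epsilon$. If it starts from $g_a(n_0+1)=x$, then
$$g_a(n_0+i)=x+s\epsilon\qquad\text{for }h<i\le2h.\tag{3}$$
Call the step *critical* if $x+\epsilon/4\le Z\le x+3\epsilon/4$.

The curves of the arms $a>q$ are as follows.

- In the oblivious case, each curve is an infinite succession of steps.
- In the informed case, an arm with $\epsilon/2\le Z-X_a\le\alpha d$ rises to gap $Z-\epsilon/2$ in $h$ equal increments, makes one step, and then stays constant. Every other arm $a>q$ rots at rate $\varrho$.

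All increments are at most $\varrho$. Whether a step is critical depends only on $X$.

For $a>q$, let $n_a^*$ be the number of items of arm $a$ with gap below $Z$. It is zero if $X_a\ge Z$. Otherwise, in the oblivious case, $h/\epsilon\le3/\varrho$ gives
$$n_a^*\le3h\Big(\frac{Z-X_a}\epsilon+1\Big)\le\frac{9(Z-X_a+\epsilon)}\varrho .$$
In the informed case, $n_a^*\le4h\le8\alpha d/\varrho$ for an arm with a step, and $n_a^*\le Z/\varrho+1$ for the others. Thus $n_a^*\le18Z/\varrho$ on $H$ in all cases.

For $a>q$, define two events.

- $A_a$: we have $0\le Z-X_a\le\alpha d$, and arm $a$ has a critical step.
- $B_a$: at most $\varrho T/(36Z)$ arms $b>q$ other than $a$ have $X_b<Z$.

They are independent given $Z$. On $H$, the interval $[Z-\alpha d,Z]$ lies in $[0,1]$, so
$$\mathbb P(A_a\mid Z)\ge\lfloor\alpha d/\epsilon\rfloor\,\epsilon/2\ge\alpha d/4 .$$
Also, on $H$, a union bound and Markov's inequality give
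$$\mathbb P(B_a^c\mid Z)\le\min\{KZ,\ 36KZ^2/(\varrho T)\}\le1/2 .$$
Here we use the first term if $\ell=1/K$ and the second if $\ell=d$. The event $G_a=H\cap A_a\cap B_a$ is therefore determined by $X$ and has probability $\Omega(d)$.

On $G_a$ we have $n_a^*\le10\alpha d/\varrho\le T/10$. The other arms have at most $T/2$ items below $Z$ in total. The optimal allocation thus takes all items below $Z$ and fills the remaining time with the best stationary arm. Consequently, on $G_a$,
$$R^\pi(T)=\sum_bR_b,\qquad R_b=\sum_{n\le N_b}(g_b(n)-Z)_++\sum_{n>N_b}(Z-g_b(n))_+ .$$
It follows that $R^\pi(T)\ge\sum_{a>q}\mathbf 1(G_a)R_a$ on every outcome.

Fix $X\in G_a$ and all bits except the bit $s$ of the critical step of arm $a$. The two values of $s$ change at most $3h$ gaps, each by at most $\epsilon$. The laws of the full table of rewards therefore have divergence at most $3h\epsilon^2/2=3/2$.

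By (3), we have $R_a\ge(h/2)(\epsilon/4)$ if $s=0$ and $N_a\le n_0+3h/2$. The same holds if $s=1$ and $N_a>n_0+3h/2$. Since $\frac12e^{-3/2}>\frac1{10}$, Lemma A.1(c) shows that the conditional expectation of $R_a$ is at least $\sqrt h/160$. Summing over $a>q$ gives
$$\mathbb E[R^\pi(T)]=\Omega(Kd\sqrt h).$$
This is $\Omega(KJ)$ in the oblivious case and $\Omega(KJ^{3/2})$ in the informed case.

**Timed rotting.** Let $\varrho_t=\varrho\xi_t$, where the $\xi_t$ are independent Bernoulli variables with mean $1/3$, and let $M=\sum_{t\le T}\xi_t$. Condition on $X$ and subtract $X_{a^*}$ from all gaps. This does not change the regret. Let $D=\min_{a\ne a^*}\Delta_a$, and let $S(M)$ be the sum of the $M$ smallest entries of the array $(\Delta_a+i\varrho)_{a\le K,\,i\ge0}$.

The gaps that a policy pays at times with $\xi_t=1$ occupy distinct positions in this array. The gap paid at time $t$ is independent of $\xi_t$. Hence the expected total gap of the policy is at least $3\,\mathbb E[S(M)\mid X]$.

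To bound $\mathrm{OPT}$, take an allocation attaining $S(M)$. Suppose it has $n_1$ pulls of the best arm and $n_2$ pulls of the second best. Transfer these $n_1$ pulls to the second best arm, and play the resulting allocation at the times with $\xi_t=1$. At all other times play the best arm, which then never rots. The total gap is
$$S(M)+n_1D+\varrho n_1n_2\le2S(M)+M(D+\varrho),$$
because $\varrho n_1n_2\le\varrho(n_1^2+n_2^2)/2\le S(M)+\varrho M$. Therefore
$$\mathbb E[R^\pi(T)\mid X]\ge\mathbb E[S(M)\mid X]-(D+\varrho)T/3 .$$

Let $u=\alpha d$ and $k=|\{a:\Delta_a\le u\}|$. At most $2ku/\varrho$ entries of the array are at most $u$, so $S(M)\ge u(M-2ku/\varrho)$. Using (2), on the event
$$G=\{D\le u/10,\ k\le\varrho T/(12u)\}$$
the conditional regret is at least $uT/6-uT/15=uT/10$.

Uniform spacings are exchangeable. The ordered nonzero values $\Delta_a$ therefore have the law of the lowest $K-1$ order statistics of $K$ independent uniform variables. Thus
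$$\mathbb P(D\le u/10)=1-(1-u/10)^K=\Omega(\min\{1,Kd\}).$$
For $D\le u/10$, the same representation gives $\mathbb E[k\mid D]\le2+Ku\le3\max\{1,Kd\}$.

Since $\varrho T/d=\max\{1,Kd\}$, the threshold for $k$ in $G$ is at least $8\max\{1,Kd\}$. Markov's inequality now gives $\mathbb P(G)=\Omega(\min\{1,Kd\})$. Regret is nonnegative outside $G$, so
$$\mathbb E[R^\pi(T)]=\Omega(dT\min\{1,Kd\})=\Omega(Kd^3/\varrho)=\Omega(KJ^3).\qquad∎$$

### A.3 Proof of Theorem 4.1

The algorithm opens arms in order, so it pulls only arms $a\le T$. Let $E_1$ be the event that, for all $a\le\min\{K,T\}$ and $1\le i\le j\le T$, the average of $\eta_{a,i},\dots,\eta_{a,j}$ has absolute value at most $\sqrt{L/(j-i+1)}$. By Lemma A.1(a), $\mathbb P(E_1^c)\le2T^{-2}$.

The index $I_a(n)$ is nondecreasing in $n$. On $E_1$, for $n\le T$,
$$I_a(n)\le v_a(n):=\max\{a/T,\ g_a(n)\},\tag{4}$$
$$I_a(n)\ge g_a(n-h)-2\sqrt{L/h}\qquad\text{for }1\le h<n.\tag{5}$$
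These properties also hold after the modification (1). When rotting is indexed by pulls, we define $I_a(n)$ for all $n\le T$ from the full table $y_a(\cdot)$, whether or not the pulls are made. In the timed class we use only the indices that occur during the run.

Put $\psi(x)=\min\{6\sqrt{LT},\,36L/x\}$. Splitting the integral at $1/T$ shows that $\int_0^1\psi=O(L^2)$.

**Lemma A.2.** *Suppose that $E_1$ holds, $N\le T$, $\theta(1)\ge\dots\ge\theta(N)\ge0$, and $I_a(N)\le\theta(N)$. Put $e(n)=g_a(n)-\theta(n)$. Then, for every $x>0$,*
$$\sum_{n\le N}e(n)_+\le6\sqrt{LN},\qquad\sum_{n\le N}e(n)\mathbf 1\{e(n)\ge x/2\}\le\psi(x).$$

*Proof.* By (5), $e(N-h)\le2\sqrt{L/h}$ for $1\le h<N$. Also $e(N)\le1+2\sqrt L$. This follows from (5) and $\varrho\le1$ if $N\ge2$, and from $X_a\le1$ if $N=1$. Hence $e(N+1-i)\le3\sqrt{L/i}$ for $1\le i\le N$. Summing gives the first bound. Only terms with $i\le36L/x^2$ enter the second sum, so it is also at most $36L/x$. ∎

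The next two lemmas concern the known and oblivious classes with $K\le T$. For $n\le T$, let $\theta_a(n)$ be the $(T-n+1)$-th smallest element of the multiset
$$\{I_b(i):b<a,\ i\le T\}\cup\{v_b(i):b>a,\ i\le T\}.$$
The sequence $\theta_a(\cdot)$ is positive and nonincreasing. It involves only the other arms, so it is independent of $X_a$. Define
$$e_a(n)=g_a(n)-\theta_a(n),\qquad Q_a=\sum_{n\le T}e_a(n)_+\mathbf 1\{I_a(n)\le\theta_a(n)\}.$$
The values of $n$ with $I_a(n)\le\theta_a(n)$ form an initial segment, so Lemma A.2 applies to $Q_a$.

**Lemma A.3 (exchange).** *On $E_1$ we have $R^\pi(T)\le K+\sum_aQ_a$. Moreover, if the $X_a$ are independent and have densities, then*
$$\sum_a\sum_{n\le T}\mathbb P\big(v_a(n)\le\theta_a(n)\big)\le2T.\tag{6}$$

*Proof.* Work on $E_1$. For $0\le a\le K$, give each item $(b,i)$ with $i\le T$ the key $I_b(i)$ if $b\le a$, and the key $v_b(i)$ otherwise. Order the items lexicographically by key, arm and pull number. Let $P_a$ consist of the first $T$ items, and let $v(P_a)$ be the sum of their $v$-values.

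The algorithm merges the sorted lists $I_b(\cdot)$, so it pulls exactly $P_K$. The set $P_0$ minimizes the total $v$-value. Since $g\le v\le g+K/T$,
$$R^\pi(T)\le K+v(P_K)-v(P_0).$$

Passing from $P_{a-1}$ to $P_a$ only lowers the keys of arm $a$, by (4). The number of its selected items therefore goes from some $n'$ to some $n''\ge n'$. For $n'<n\le n''$, pair the new item $(a,n)$ with the displaced item of rank $T-n+1$ among the items of the other arms.

The displaced item has key $\theta_a(n)$, so its $v$-value is at least $\theta_a(n)$. Since $(a,n)$ precedes it in the new order, $a/T\le I_a(n)\le\theta_a(n)$. The exchange thus costs at most $(v_a(n)-\theta_a(n))_+=e_a(n)_+$. Hence $v(P_a)-v(P_{a-1})\le Q_a$, and the first claim follows.

For (6), note that $v$-values of different arms are almost surely distinct, since the only possible atom of $v_a(n)$ is $a/T$. On $E_1$, if $v_a(n)\le\theta_a(n)$, then by (4) at most $T-n$ items of other arms have a smaller $v$-value. Thus $(a,n)\in P_0$, and there are at most $T$ such items. The event $E_1^c$ adds at most $KT\cdot2T^{-2}\le2\le T$ to their expected number. ∎

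**Lemma A.4 (averaging).** *Let the $X_a$ be independent, with distribution functions $F_a$ and densities on $[0,1]$ bounded by $\phi\ge1$.*

*(a) In the oblivious class, $\mathbb E[R^\pi(T)]=O(\phi KL^2+\phi KT(\varrho L)^{2/3})$. In the known class, $\mathbb E[R^\pi(T)]=O(\phi KL^2)$.*

*(b) Let $\nu\in(0,1]$, and let $E\subseteq E_1$ satisfy $\mathbb P(E^c)\le3T^{-2}$. Suppose that, on $E$, every arm with $F_a(X_a)>\nu$ has $\theta_a(1)\le X_a/2$. Then*
$$\mathbb E[R^\pi(T)]=O\big(\phi KL^2+(KL)^{2/3}(\phi\nu T)^{1/3}\big).$$

*Proof.* Write $e_a(n)=X_a-z_a(n)$, where $z_a(n)=\theta_a(n)-f_a(n)$ is independent of $X_a$.

(a) Suppose that $g_a(n)-I_a(n)\le w(n)$ on $E_1$, for deterministic $w(n)$. Every nonzero term of $Q_a$ then has $0<e_a(n)\le w(n)$. Integrating over $X_a$ gives
$$\mathbb E[Q_a\mathbf 1(E_1)]\le\frac\phi2\sum_{n\le T}w(n)^2 .$$
We can take $w(1)=1$. For $n\ge2$ in the known class, (1) allows $w(n)=2\sqrt{L/(n-1)}$.

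In the oblivious class, (5) gives $g_a(n)-I_a(n)\le\varrho h+2\sqrt{L/h}$. Choose $h=\min\{n-1,\lceil(L/\varrho^2)^{1/3}\rceil\}$, or $h=n-1$ if $\varrho=0$. This allows
$$w(n)=4(\varrho L)^{1/3}+2\sqrt{L/(n-1)} .$$
Summing the squares and applying Lemma A.3 proves (a).

(b) The variable $U_a=F_a(X_a)$ is uniform on $[0,1]$. For $\gamma>0$, set
$$\epsilon_a=\min\big\{U_a/(2\phi),\ \sqrt{\gamma U_a/\phi}\big\}.$$
We split the terms of $Q_a$ at $\epsilon_a$.

First consider the terms with $0<e_a(n)<\epsilon_a$. Writing $z=z_a(n)$, we have
$$U_a\le F_a(z)+\phi\epsilon_a\le F_a(z)+U_a/2 .$$
Hence $U_a\le2F_a(z)$ and $e_a(n)\le\sqrt{2\gamma F_a(z)/\phi}$. The term also vanishes unless $a/T\le\theta_a(n)$. Integrating over $X_a$, its conditional expectation given $\theta_a(n)$ is at most
$$\gamma F_a(z)\mathbf 1\{a/T\le\theta_a(n)\}=\gamma\,\mathbb P\big(v_a(n)\le\theta_a(n)\mid\theta_a(n)\big).$$
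By (6), these terms contribute at most $2\gamma T$ over all arms.

Next consider the terms with $e_a(n)\ge\epsilon_a$, on the event $E$. If $U_a>\nu$, then every $e_a(n)$ is at least $X_a/2\ge U_a/(2\phi)$. Lemma A.2 bounds the sum of the terms by $\psi(U_a/\phi)$. If $U_a\le\nu$, it bounds their sum by
$$\psi(2\epsilon_a)\le\psi(U_a/\phi)+18L\sqrt{\phi/(\gamma U_a)} .$$
Since $\psi(x/\phi)\le\phi\psi(x)$, integration over $U_a$ and Lemma A.3 give
$$\mathbb E[R^\pi(T)]\le O(\phi KL^2)+2\gamma T+36KL\sqrt{\phi\nu/\gamma} .$$
Take $\gamma=(KL/T)^{2/3}(\phi\nu)^{1/3}$. ∎

We return to uniform initial gaps and all four classes. Raising $\varrho$ to $\max\{\varrho,T^{-3/2}\}$ changes neither $\bar K$, $J$ nor the algorithm, and it preserves the condition $\varrho T\le K$. We therefore assume $\varrho\ge T^{-3/2}$, so that $W=\varrho^{1/3}T$. Put
$$m=\min\{K,\lceil W\rceil\},\qquad\lambda=\min\Big\{1,\ \max\big\{\sqrt{\varrho T/m},\ 2L/m\big\}\Big\},$$
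and let $\mathcal G=\{a\le m:X_a\le\lambda\}$.

Let $E_2$ be the event $|\mathcal G|\ge\max\{2,m\lambda/2\}$. It is certain if $\lambda=1$. Otherwise $m\lambda\ge2L$, and Lemma A.1(b) gives $\mathbb P(E_2^c)\le e^{-L/4}\le T^{-2}$. Note that $\lambda<1$ implies $\varrho T\le K$.

**Lemma A.5.** *Suppose $\varrho T\le K$. On $E_1\cap E_2$, every pull is made at an index at most $5\lambda$. In the setting of Lemma A.3, also $\theta_a(1)\le5\lambda$ for all $a$ on this event. In every class, $\mathbb E[R^\pi(T)]=O(\lambda TL^2)$.*

*Proof.* We have $\varrho T\le m$, so $\lambda^2\ge\varrho T/m$. Since $m\le2\varrho^{1/3}T$, also $(m/T)^2\le8\varrho T/m\le8\lambda^2$.

Let $\mathcal G'$ be $\mathcal G$ with at most one arm removed. Then $|\mathcal G'|\ge m\lambda/4$. An arm of $\mathcal G'$ that has had fewer than $T/|\mathcal G'|$ pulls has current $v$-value at most
$$\max\{m/T,\ \lambda+4\varrho T/(m\lambda)\}\le5\lambda .$$
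Such an arm exists before every pull, so the first claim follows from (4). Taking $\mathcal G'=\mathcal G\setminus\{a\}$ gives at least $T$ items of other arms with $v$-value at most $5\lambda$. This proves the second claim.

On $E_1\cap E_2$, only arms $a\le5\lambda T$ are pulled. A gap $g>10\lambda$ of arm $a$ satisfies $g-5\lambda\ge g/2\ge X_a/2$. By Lemma A.2 with the constant threshold $5\lambda$, the total gap is at most
$$10\lambda T+2\sum_{a\le\min\{K,\,5\lambda T\}}\psi(X_a).$$
Taking expectations proves the last claim. ∎

**Case of many arms, $K\ge W$.** Here $m\ge W$. Thus $\sqrt{\varrho T/m}\le W/T$ and $1/m\le W/T$, so $\lambda T\le2LW$. Lemma A.5 gives expected regret $O(WL^3)$ in all four classes.

From now on $K<W$, so $m=\bar K=K<T$. Lemma A.4(a) settles the known class.

For the remaining cases, let $\theta$ be the largest index at which a pull is made, and put
$$V_a=\sum_{n\le N_a}(g_a(n)-\theta)_+ .$$
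Lemma A.2 applies to each $V_a$. When rotting is indexed by pulls, every unpulled item has index at least $\theta$. By (4), on $E_1$ its gap is at least $\theta-K/T$. Matching the pulled items outside an optimal set with the unpulled items inside it gives
$$R^\pi(T)\le K+\sum_aV_a .\tag{7}$$

**Case of few arms and large rotting, $\varrho KT\ge1$.** Put $d=\min\{1,\sqrt{\varrho T/K}\}$. Then $J^3=dT/K$ and $\lambda\le2Ld$.

In the oblivious class, apply Lemma A.4(b) with $\phi=1$, $\nu=\min\{1,10\lambda\}$ and $E=E_1\cap E_2$. Its hypothesis is vacuous if $\nu=1$, and otherwise follows from Lemma A.5. We obtain
$$\mathbb E[R^\pi(T)]=O\big(KL^2+LK^{2/3}(dT)^{1/3}\big)=O(KL^2+LKJ).$$

In the informed class, work on $E_1\cap E_2$. By Lemmas A.2 and A.5, an arm with $X_a>10\lambda$ has $V_a\le\psi(X_a)$. Let $k$ be the number of other arms, so that $\mathbb E[k]\le10K\lambda$. By Lemma A.2 and the Cauchy–Schwarz inequality, they contribute at most $6\sqrt{LkT}$ to (7). Hence
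$$\mathbb E[R^\pi(T)]=O\big(KL^2+L\sqrt{KdT}\big)=O(KL^2+LKJ^{3/2}).$$

In the timed class, Lemma A.5 gives $\mathbb E[R^\pi(T)]=O(dTL^3)=O(KJ^3L^3)$.

**Case of few arms and small rotting, $\varrho KT<1$.** Here $J=\varrho^{2/3}T$, and Lemma A.4(a) settles the oblivious class.

For the other two classes, work on $E_1$. Since $K/T<\varrho^{1/3}\le\varrho T$, applying (4) to $a^*$ gives $\theta\le X_{a^*}+\varrho T$. Call an arm *far* if $\Delta_a>2\varrho T$. Let $k$ count the arms other than $a^*$ that are not far, and put $\Psi=\sum_{a\ne a^*}\psi(\Delta_a)$. For $a\ne a^*$ we have $\Delta_a=X_a-\min_{b\ne a}X_b$. Integrating over $X_a$ therefore gives
$$\mathbb E[k]\le2K\varrho T,\qquad\mathbb E[\Psi]=O(KL^2).$$
For a far arm, Lemma A.2 gives $N_a\Delta_a/2\le V_a\le\psi(\Delta_a)$. Each of its gaps exceeds $X_{a^*}$ by at most $3\Delta_a/2$. The pulls of far arms thus exceed $X_{a^*}$ by at most $3\Psi$ in total.

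Suppose that $k=0$. Then always pulling $a^*$ is optimal. Indeed, diverting $s$ pulls to other arms costs at least $s\varrho T$ at those times, and saves at most $s\varrho$ at each other time. When the algorithm pulls $a^*$, it pays no more than this optimal sequence pays at the same time. Hence $R^\pi(T)\le3\Psi$.

Suppose that $k\ge1$. In the informed class, (7) gives
$$R^\pi(T)\le K+\Psi+6\sqrt{L(k+1)T}\le K+\Psi+9k\sqrt{LT}.$$
In the timed class, $\mathrm{OPT}\ge TX_{a^*}$, and arms that are not far have gaps at most $X_{a^*}+3\varrho T$. Thus $R^\pi(T)\le3\Psi+3k\varrho T^2$.

Taking expectations, the regret in the informed class is
$$O\big(KL^2+\sqrt L\,\varrho KT^{3/2}\big)=O(KJ^{3/2}L^2),$$
and in the timed class it is
$$O(KL^2+\varrho^2KT^3)=O(KJ^3L^2).$$
This covers all cases. ∎

### A.4 Proof of Theorem 4.2

Lemmas A.2–A.4 do not assume uniform initial gaps. Lemma A.4(a) gives the first term of the minimum. Lemma A.4(b) with $\nu=1$ and $E=E_1$ gives the second. ∎
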